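# The Critical Constant in the Regulation of Monte-Carlo Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient search in which the size of each Monte-Carlo sample is a constant $C$ divided by the squared norm of the preceding gradient estimate. The objective is convex and bounded below, with a Lipschitz gradient. The noise is uniformly square integrable, and its nondegenerate covariance is either constant or continuous at a unique minimizer. Let $Z$ be the Gaussian limit of the normalized noise. If the minimizer is unique, the critical value of $C$ for small steps is $(\mathbf E\|Z\|)^2$, which is less than the variance $\mathbf E\|Z\|^2$. Above this value the search converges almost surely, provided the minimal sample size is large enough. Below it the search almost surely fails to converge. If there is no minimizer, the gradient estimates tend to zero above, and not below, the value $(\mathbf E\|Z\|^p)^{2/p}$, under the same provisos. Here $p\in[1,2]$ is determined by the decay of the gradient at infinity. The metric of Hotelling's test and the Weber problem are treated as examples.

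**Key words:** Monte-Carlo method, stochastic optimization, adaptive sample size, critical constant.

## 1. Introduction

Suppose that the problem

$$F(x)=\mathbf Ef(x,\omega)\to\min_{x\in R^n}\tag{1}$$

is solved by gradient search with a constant step $\rho$, each gradient being estimated from a Monte-Carlo sample. The samples must grow as the solution is approached. There are two ways of tying their size to the gradient.

The first keeps the variance of the estimate proportional to the squared norm of the *true* gradient (see Polyak, 1983; Byrd *et al.*, 2012; Bollapragada *et al.*, 2018). Any constant of proportionality is then admissible if the step is small enough. However, the true gradient is unknown.

The second uses the *preceding estimate* instead. Sakalauskas (2000) takes the next sample size to be $C$ divided by the squared norm of that estimate. With $K$ a bound on the variance of one trial, the following is known.

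- The rule converges if $C\ge4K$. A linear rate for an $l$-strongly convex objective with $L$-Lipschitz gradient was obtained for $C\ge K\max(4,L^2/l)$ (Sakalauskas, 2000).
- A smoothed version of the rule converges, linearly under the Polyak–Łojasiewicz condition, in a range of parameters that corresponds to $C>K$ (Jastrzębski, 2026).

Both results come from second-moment estimates and are sufficient conditions only. Sakalauskas leaves the choice of $C$ and of the norm for further study.

The rule contains a feedback, since a noisy estimate makes the next sample small and the next estimate noisy. We ask for which $C$ this feedback destroys convergence, however small the step. For smooth convex objectives with at most one minimizer we find the exact boundary. To our knowledge it has not been determined before.

## 2. The Sample-Size Rule and Its Critical Constant

At any point $x$ one can generate independent stochastic gradients $G(x,y^j)$ with mean $\nabla F(x)$ and covariance matrix $\Sigma(x)$. Let $\tilde G(x)$ be the average of $N$ of them. Let $|\cdot|$ be the Euclidean norm and $\|\cdot\|$ an arbitrary norm. Given $x_0$ and $N_0\ge N_{\min}\ge1$, the search is

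$$x_{t+1}=x_t-\rho g_t,\qquad N_{t+1}=\max\Big(\Big\lfloor\frac{C}{\|g_t\|^2}\Big\rfloor+1,\;N_{\min}\Big),\tag{2}$$

where $g_t=\tilde G(x_t)$ is computed from $N_t$ new trials. We assume the following throughout.

**(A)** $F$ is convex and bounded below, and $\nabla F$ is $L$-Lipschitz.

**(B)** The variables $|G(x,\cdot)-\nabla F(x)|^2$, $x\in R^n$, are uniformly integrable, and $K$ bounds their means. Also $\mathbf P(\tilde G(x)=0)=0$ for all $x$ and $N$, so that (2) is defined.

**(C)** There is a positive definite matrix $\Sigma$ such that either **(C1)** $\Sigma(x)\equiv\Sigma$, or **(C2)** $F$ has a unique minimizer $x^+$ and $\Sigma(x)\to\Sigma=\Sigma(x^+)$ as $x\to x^+$.

Let $Z\sim N(0,\Sigma)$ and $m_p=(\mathbf E\|Z\|^p)^{1/p}$. The objective enters through the exponent

$$p(F)=1+\limsup_{\varepsilon\to0}\frac{\log(1+R(\varepsilon))}{\log(1/\varepsilon)},\qquad R(\varepsilon)=\min\{|z|:|\nabla F(z)|\le\varepsilon\}.\tag{3}$$

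We always have $1\le p(F)\le2$ (Lemma 2), and $p(F)=1$ if $F$ has a minimizer. Put

$$C_*=m_{p(F)}^2.\tag{4}$$

**Theorem 1.** *Let (A)–(C) hold and $C>C_*$. There exist $\rho_0>0$ and $N_*$ such that, for $0<\rho\le\rho_0$, $N_{\min}\ge N_*$ and any initial state, almost surely:*

1. *$g_t\to0$ and $\nabla F(x_t)\to0$;*
2. *if $F$ has minimizers, then $x_t$ converges to one of them;*
3. *if $F$ is $l$-strongly convex, then $\limsup_t|x_t-x^+|^{1/t}\le1-c\rho l$, where $c>0$.*

*When $F$ has a minimizer, $\rho_0L$ and $c$ depend only on $C$, $\Sigma$ and the norm. For Gaussian noise under (C1) one can take $N_*=1$.*

**Theorem 2.** *Let (A)–(C) hold, let $F$ have at most one minimizer, and let $0<C<C_*$. There exists $\rho_0>0$ such that, for $0<\rho\le\rho_0$, any $N_{\min}$ and any initial state,*

$$\mathbf P(g_t\to0)=0.$$

*Thus, almost surely, $x_t$ does not converge and $\liminf_tN_t<\infty$. If $F$ has no minimizer, this holds for every $\rho>0$.*

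The proofs are in the Appendix. The following heuristic, on which they do not rely, explains the first moment. For large samples,

$$g_t\approx\nabla F(x_t)+\|g_{t-1}\|\,Z_t/\sqrt C,$$

with independent copies $Z_t$ of $Z$. Without the gradient term this is an ARCH recursion. Its mean-square stability is decided by $\mathbf E\|Z\|^2$ and its almost sure stability by $\mathbf E\log\|Z\|$ (see Nelson, 1990). The gradient term keeps exciting the recursion and produces bursts of noise with tail index $\alpha$, where $m_\alpha^2=C$ (see Kesten, 1973). The search needs about $1/\rho$ iterations to make definite progress. For $\alpha<2$, the noise accumulated in this time has relative size $\rho^{1-1/\alpha}$, which is small exactly when $\alpha>1$.

Related competitions between a weak drift and rare bursts occur in products of random matrices (Derrida and Hilhorst, 1983; Genovese *et al.*, 2017). Heavy tails caused by multiplicative noise are also known in stochastic gradient descent (Gürbüzbalaban *et al.*, 2021; Hodgkinson and Mahoney, 2021).

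## 3. Choice of the Metric and the Statistical Level

Let $F$ have a unique minimizer. For the Euclidean norm, Jensen's inequality gives

$$\tfrac2\pi\operatorname{tr}\Sigma\le C_*<\operatorname{tr}\Sigma .$$

The constant $C_*$ depends neither on the Hessian nor on the noise away from the solution.

The practical rule of Sakalauskas (2000) measures the gradient in the metric of Hotelling's statistic and takes $C$ from a quantile. Consider its known-covariance form, in which $\|v\|^2=v'\Sigma^{-1}v$ and $\mathbf P(\chi_n^2\le C)=\gamma$. Then

$$C_*=\frac{2\,\Gamma((n+1)/2)^2}{\Gamma(n/2)^2}.$$

So there is a critical level $\gamma_*=\mathbf P(\chi_n^2\le C_*)$ that depends only on the dimension (Table 1).

Table 1

| $n$ | 1 | 2 | 3 |
|---|---|---|---|
| $C_*$ | $2/\pi$ | $\pi/2$ | $8/\pi$ |
| $\gamma_*$ | 0.575 | 0.544 | 0.533 |

## 4. Application to Objectives without a Minimizer

Let $n=1$, and let the noise be standard normal, so that $K=1$.

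- For the logistic loss $F(x)=\log(1+e^{-x})$ we have $p(F)=1$ and $C_*=2/\pi$.
- Let $F(x)=x^{-b}$ for $x\ge1$, where $b>0$, and continue $F$ to the left by its tangent. Then $p(F)=(b+2)/(b+1)$.
- Let $F(x)=1/\log x$ for $x\ge e$, continued in the same way. Then $p(F)=2$ and $C_*=1$.

Thus, for one and the same noise, every number in $[2/\pi,1]$ is the critical constant of some convex objective. The last example shows that no condition $C\ge aK$ with $a<1$ can ensure $g_t\to0$ on the whole class of smooth objectives bounded below.

## 5. Application to the Weber Problem

Let $F(x)=\sum_k\beta_k\mathbf E|x-w_k|$, where $\beta_k>0$ and the $w_k$ are finitely many independent nondegenerate Gaussian points in the plane. Take

$$G=\sum_k\beta_k\frac{x-w_k}{|x-w_k|}.$$

The function $F$ is strictly convex and coercive. Its gradient is Lipschitz, being a sum of Gaussian convolutions of bounded functions. The vector $G$ is bounded, its sample means have no atoms, and its covariance is continuous and positive definite.

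Hence (A), (B) and (C2) hold, although the noise is not Gaussian and $F$ is not strongly convex. In the metric of Section 3 the critical level is $1-e^{-\pi/4}$, for all weights and locations.

## 6. Discussion and Conclusions

The rule (2) has a critical constant that is invisible when the true gradient is used. For a unique minimizer it is the squared first absolute moment of the limiting noise. The variance becomes critical only for objectives with the slowest decay at infinity. Above the critical constant, the linear rate has the same order $\rho l$ as for exact gradients, and $C$ need not grow with the condition number.

The proof of Theorem 1 also enlarges the range of the smoothed rule of Jastrzębski (2026),

$$\tau_{t+1}=a(|g_t|^2+\tau_t),\qquad N_t=\lceil K/\tau_t\rceil,$$

which was analysed for $a<1/2$. Let $F$ satisfy (A) and have a minimizer, and let the noise be Gaussian with constant covariance and $K=\operatorname{tr}\Sigma$. The error of $g_t$ is $Z_t/\sqrt{N_t}$, and its conditional $p$-th moment is at most $\tau_t^{p/2}$. Moreover,

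$$\sqrt{\tau_{t+1}}\le\sqrt a\,|\nabla F(x_t)|+\sqrt{\tau_t}\sqrt{a(1+|Z_t|^2/K)}.$$

Use this in place of (6A), with $p$ close to 1. It gives $g_t\to0$ almost surely for small steps whenever $\sqrt a\,\mathbf E\sqrt{1+|Z|^2/K}<1$. By strict concavity, this admits some $a>1/2$.

We do not treat the boundary $C=C_*$, the threshold for large steps when a minimizer exists, or a metric estimated from the sample. Necessity for objectives with several minimizers also remains open.

## Appendix

Let $\mathcal F_t$ be generated by the trials made before iteration $t$, and put $e_t=g_t-\nabla F(x_t)$. Choose $\kappa\ge1$ with $\kappa^{-1}|v|\le\|v\|\le\kappa|v|$. The letter $c$ denotes positive constants that may change from line to line.

By (B) and Lindeberg's theorem,

$$N\to\infty,\quad\Sigma(x)\to\Sigma\quad\Longrightarrow\quad\sqrt N\,(\tilde G(x)-\nabla F(x))\to Z\tag{1A}$$

in law, together with second moments. Hence the convergence also holds in the quadratic Wasserstein distance.

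For $0<\rho\le1/L$ put

$$Tx=x-\rho\nabla F(x),\qquad D_p(x)=\sum_{k\ge0}|\nabla F(T^kx)|^p .$$

We use the following standard facts (see Nesterov, 2004). The map $T$ is nonexpansive. It is a $(1-\rho l)$-contraction if $F$ is $l$-strongly convex. Finally,

$$F(u)\ge F(v)+\langle\nabla F(v),u-v\rangle+\tfrac\rho2|\nabla F(u)-\nabla F(v)|^2.\tag{2A}$$

The first lemma is a discrete form of the regularizing inequality of Brezis (1973).

**Lemma 1.** *For all $y,z$, $k\ge1$ and $1\le p\le2$,*

$$|\nabla F(T^ky)|^p\le|\nabla F(z)|^p+\frac{|y-z|^p}{(\rho k)^p}.$$

*Proof.* Let $y_j=T^jy$ and $a_j=|\nabla F(y_j)|=|y_{j+1}-y_j|/\rho$. The $a_j$ are nonincreasing. By (2A),

$$F(y_j)-F(y_{j+1})\ge\tfrac\rho2(a_j^2+a_{j+1}^2).$$

Hence $F(y_j)-F(y_k)\ge\frac\rho2a_j^2+\rho(k-j-\frac12)a_k^2$ for $j<k$. By convexity,

$$F(y_j)-F(z)\le\frac{|y_j-z|^2-|y_{j+1}-z|^2}{2\rho}+\frac\rho2a_j^2.$$

Combine these two inequalities and sum over $0\le j<k$. With $d=|y_k-z|$ we get

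$$\frac{\rho k^2a_k^2}{2}\le\frac{|y-z|^2-d^2}{2\rho}+k|\nabla F(z)|d\le\frac{|y-z|^2}{2\rho}+\frac{\rho k^2|\nabla F(z)|^2}{2}.$$

This is the case $p=2$. The other cases follow by raising to the power $p/2$. ∎

**Lemma 2.** *(a) $D_p(x)<\infty$ if $p=2$ or $p>p(F)$.*

*(b) Let $\rho>0$ be arbitrary. Suppose that a sequence $x_{t+1}=x_t-\rho g_t$ satisfies $\sum_t(|g_t|^p+|\nabla F(x_t)|^p)<\infty$ for some $p\ge1$. Then $p(F)\le p$. If $p=1$, then $F$ has a minimizer.*

*Proof.* (a) The descent inequality above gives $D_2(x)\le2(F(x)-\inf F)/\rho$. If $p(F)<r<p$, then $R(k^{-1/r})\le k^{1-1/r}$ for large $k$. Lemma 1 then gives $|\nabla F(T^kx)|=O(k^{-1/r})$.

(b) We have $\min_{t<k}|\nabla F(x_t)|\le ck^{-1/p}$. By Hölder's inequality, $\max_{t<k}|x_t|\le ck^{1-1/p}$. Since $R$ is monotone, $R(\varepsilon)=O(\varepsilon^{1-p})$. If $p=1$, then $x_t$ converges to a stationary point. ∎

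Applying (b) to exact gradient search shows that $p(F)\le2$.

**Lemma 3.** *Let $1<p\le2$ and $x_{t+1}=Tx_t-\rho e_t$, where $\mathbf E(e_t|\mathcal F_t)=0$ and $\mathbf E|e_t|^p<\infty$. Put $\mathcal E=\sum_{t\le H}\mathbf E|e_t|^p$. Then*

$$\sum_{t\le H}\mathbf E|\nabla F(x_t)|^p\le6D_p(x_0)+\frac{40}{p-1}(\rho L)^{p-1}\mathcal E.$$

*Proof.* For a fixed vector $a$ and a centred random vector $b$,

$$\mathbf E|a+b|^p\le|a|^p+2\mathbf E|b|^p\tag{3A}$$

(cf. von Bahr and Esseen, 1965). Indeed, $|a+b|^p+|a-b|^p\le2|a|^p+2|b|^p$, while $\mathbf E|a-b|^p\ge|a|^p$.

Let $z_t^k=T^jx_{t-j}$ with $j=\min(t,k)$. This is the iterate with its last $k$ errors removed. By (3A) and nonexpansiveness, $\mathbf E|x_t-z_t^k|^p\le2\rho^p\sum_{s=t-j}^{t-1}\mathbf E|e_s|^p$. Hence

$$\sum_{t\le H}\mathbf E|x_t-z_t^k|^p\le2k\rho^p\mathcal E.\tag{4A}$$

Put $\Psi(k)=\sum_{t\le H}\mathbf E|\nabla F(T^kx_t)|^p$. Apply Lemma 1 with $k=m$, $y=T^mx_t$ and $z=T^mz_t^{3m}$. Here $z=T^{t+m}x_0$ if $t<3m$, and $z=T^{4m}x_{t-3m}$ otherwise. By (4A),

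$$\Psi(2m)\le\sum_{m\le t<4m}|\nabla F(T^tx_0)|^p+\Psi(4m)\,\mathbf 1_{\{3m\le H\}}+6m^{1-p}\mathcal E.$$

Iterate this over $m=2^jM$, where $M=\lceil1/(\rho L)\rceil\le2/(\rho L)$. Each $t$ lies in at most two of the windows $[m,4m)$, and $1-2^{1-p}\ge(p-1)/2$. Therefore

$$\Psi(2M)\le2D_p(x_0)+\frac{12}{p-1}(\rho L)^{p-1}\mathcal E.$$

Finally, $|\nabla F(x_t)|^p\le2|\nabla F(z_t^{2M})|^p+2L^p|x_t-z_t^{2M}|^p$. By (4A), the required sum is at most $2D_p(x_0)+2\Psi(2M)+16(\rho L)^{p-1}\mathcal E$. ∎

### Proof of Theorem 1

Choose $p\in(p(F),2)$ with $m_p^2<C$, or take $p=2$ if $p(F)=2$. Fix $q\in(m_p/\sqrt C,1)$, and define $\rho_0<1/L$ by

$$\kappa^{2p}\,\frac{40}{p-1}(\rho_0L)^{p-1}=\Big(\frac{1-q}2\Big)^p.$$

*Case (C1).* By (1A), there is $N_*$ such that

$$\mathbf E\|\tilde G(x)-\nabla F(x)\|^p\le q^p(C/N)^{p/2}\qquad\text{for all }x\text{ and }N\ge N_*.\tag{5A}$$

For Gaussian noise this holds with $N_*=1$. By (2),

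$$\mathbf E(\|e_{t+1}\|^p\,|\,\mathcal F_{t+1})\le q^p\|\nabla F(x_t)+e_t\|^p.\tag{6A}$$

Write $\mathcal N(v)=(\sum_{t\le H}\mathbf E\|v_t\|^p)^{1/p}$. Minkowski's inequality and Lemma 3 give

$$\mathcal N(e)\le(\mathbf E\|e_0\|^p)^{1/p}+q\mathcal N(\nabla F)+q\mathcal N(e),$$

$$\mathcal N(\nabla F)\le\kappa(6D_p(x_0))^{1/p}+\tfrac{1-q}2\mathcal N(e).$$

Since $\mathcal N(e)$ is finite, we can solve these inequalities and let $H\to\infty$. For some $c_0=c_0(p,q,\kappa)\ge1$,

$$\sum_{t\ge0}\mathbf E\big(|e_t|^p+|\nabla F(x_t)|^p\big)\le c_0\big(D_p(x_0)+\mathbf E|e_0|^p\big).\tag{7A}$$

The right side is finite by Lemma 2. This proves assertion 1.

Let $z$ be a minimizer. By (3A), the sequence

$$|x_t-z|^p+2\rho^p\sum_{s\ge t}\mathbf E(|e_s|^p|\mathcal F_t)\tag{8A}$$

is a nonnegative supermartingale, and its second term tends to zero almost surely. So $|x_t-z|$ converges almost surely, simultaneously for a countable dense set of minimizers and hence for all of them. The bounded sequence $x_t$ has a cluster point, which is a minimizer by assertion 1. This proves assertion 2.

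If $F$ is $l$-strongly convex, then $D_p(x)\le|\nabla F(x)|^p/(\rho l)$. Let $a_t$ be the $t$-th term on the left of (7A). Starting (7A) at time $k$ gives $\sum_{t\ge k}a_t\le c_0a_k/(\rho l)$. Hence $a_k=O((1-\rho l/c_0)^k)$. The Borel–Cantelli lemma and the bound $l|x_t-x^+|\le|\nabla F(x_t)|$ give assertion 3 with $c=1/(pc_0)$.

*Case (C2).* Now (5A) holds for $x$ in some ball $U=\{|x-x^+|<r\}$. Consider the auxiliary search in which $e_t$ is set to zero whenever $x_t\notin U$. It satisfies (6A), and hence everything proved above. It coincides with the true search until it leaves $U$.

By Lemma 1 with $z=x^+$, we have $\rho^pD_p(x)\le c|x-x^+|^p$, with $c$ depending only on $p$. Also $\rho^p\mathbf E|e_0|^p\le L^{-p}(K/N_*)^{p/2}$. Choose $r'$ small and enlarge $N_*$, both independently of $\rho$. Then (7A) and the maximal inequality for (8A) show that, from any state with $|x_0-x^+|\le r'$, the probability of ever leaving $U$ is at most $1/2$. From such a state the true search satisfies assertions 1–3 with probability at least $1/2$.

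Outside the ball of radius $r'$ we have $F-F(x^+)\ge\mu$ for some $\mu>0$. By (2A), $\rho|\nabla F(x)|^2\le\langle\nabla F(x),x-x^+\rangle$. So, outside this ball,

$$\mathbf E(|x_{t+1}-x^+|^2|\mathcal F_t)\le|x_t-x^+|^2-\rho\mu+\rho^2K/N_*\le|x_t-x^+|^2-\rho\mu/2,$$

provided $N_*\ge2K/(L\mu)$. The true search therefore visits the ball infinitely often. Lévy's zero–one law completes the proof. ∎

### Proof of Theorem 2

Put $\zeta=Z/\sqrt C$ and $\xi_t=e_t/\|g_{t-1}\|$, so that

$$g_t=\nabla F(x_t)+\|g_{t-1}\|\,\xi_t.$$

Given $\varepsilon>0$, call a time $t\ge1$ *regular* if $\|g_{t-1}\|\le\varepsilon$ and, under (C2), also $|x_t-x^+|\le\varepsilon$. This event belongs to $\mathcal F_t$. We use three facts.

First, $N_t\|g_{t-1}\|^2\to C$ as $g_{t-1}\to0$. By (1A), for every $\eta>0$ and small enough $\varepsilon$, the conditional law of $\xi_t$ at a regular time can be coupled with $\zeta$ so that

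$$\mathbf E\|\xi_t-\zeta\|^2\le\eta^2.\tag{9A}$$

Second, we use the inequality of Rogozin (1961). If a real distribution gives mass at most $1-\lambda$ to every interval of length $\lambda$, then a sum of $N$ independent copies falls in an interval of length $\ell$ with probability at most $c(\lambda)(\ell+1)/\sqrt N$. At regular times, one $\lambda$ serves for the first coordinate of $G$, since its variance is bounded below and (B) holds. Hence there is $c_1$, independent of small $\varepsilon$, such that at regular times

$$\mathbf P(\|g_t\|\le w\|g_{t-1}\|\mid\mathcal F_t)\le c_1(w+\|g_{t-1}\|),\qquad w>0.\tag{10A}$$

Third, by the inequality of Anderson (1955), $\|a+\zeta\|$ is stochastically at least as large as $\|\zeta\|$ for every fixed vector $a$.

Let $\Omega_0=\{g_t\to0\}$. On this event $N_t\to\infty$. If $|\nabla F(x_t)|\ge2a$ and $N_t\ge2K/a^2$, then $\mathbf P(|g_t|\ge a|\mathcal F_t)\ge1/2$. The conditional Borel–Cantelli lemma therefore gives $\nabla F(x_t)\to0$ almost surely on $\Omega_0$. If there is a unique minimizer, convexity gives $x_t\to x^+$. In all cases, almost surely on $\Omega_0$, all large times are regular.

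**Lemma 4.** *If $1\le p\le2$ and $C<m_p^2$, then $\sum_t(|g_t|^p+|\nabla F(x_t)|^p)<\infty$ almost surely on $\Omega_0$.*

*Proof.* Choose $M>1$ with $\mathbf E\min(\|\zeta\|,M)^p>1$, and put $Y_t=\min(\|g_t\|,M\varepsilon)^p$. By Anderson's inequality and (9A) with small $\eta$, there is $\lambda>1$ such that, at regular times,

$$\mathbf E(Y_t|\mathcal F_t)\ge\lambda\|g_{t-1}\|^p=\lambda Y_{t-1}.$$

Let $\tau$ be the first time, not earlier than $k$, that is not regular. Telescoping gives

$$(\lambda-1)\,\mathbf E\sum_{k\le t<\tau}\|g_{t-1}\|^p\le(M\varepsilon)^p.$$

Since $\mathbf E(\|e_t\|^p|\mathcal F_t)\le c\|g_{t-1}\|^p$, the sum $\sum_{k\le t<\tau}\|e_t\|^p$ also has a finite mean. The events $\{\tau=\infty\}$, $k\ge1$, cover $\Omega_0$ up to a null set. ∎

Suppose that $F$ has no minimizer. If $p(F)>1$, choose $p\in[1,p(F))$ with $C<m_p^2$. If $p(F)=1$, take $p=1$. In both cases Lemmas 4 and 2(b) give $\mathbf P(\Omega_0)=0$, for every $\rho>0$.

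It remains to treat a unique minimizer. Then $C<C_*$ means $\mathbf E\|\zeta\|>1$. We construct a supermartingale that becomes infinite at the solution. Write $v^{(i)}$ for the coordinates of a vector $v$, and let

$$\mathbb H=(R\times[0,\infty))\setminus\{(0,0)\}.$$

Call a function $V$ on $\mathbb H$ *homogeneous* if it is even in $u$ and $V(\lambda u,\lambda s)=V(u,s)+\log\lambda$ for $\lambda>0$. A continuous homogeneous function differs from $\log(|u|+s)$ by a bounded amount.

**Lemma 5.** *Let $\mathbf E\|\zeta\|>1$. There exist a continuous homogeneous function $V$ and numbers $\beta,\eta>0$ with the following property. Let $u\in R$, $s>0$ and $\Delta=b+s\xi$, where $b$ is a fixed vector with $\|b\|\le\eta(|u|+s)$ and $\xi$ can be coupled with $\zeta$ as in (9A). Let $B$ be an event with $\mathbf P(B\cap\{\|\Delta\|\le ws\})\le2c_1w$ for all $w>0$. Then*

$$\mathbf E\big[e^{-\beta V(u-\Delta^{(1)},\|\Delta\|)};B\big]\le e^{-\beta V(u,s)}.\tag{11A}$$

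*Proof.* Fix $\nu\in(0,1)$ with $\mathbf E\|\zeta\|^\nu>1$, and put

$$\mathcal PV(u,s)=\mathbf EV(u-s\zeta^{(1)},s\|\zeta\|).$$

*Step 1.* We find $\delta_1\in(0,1]$ and, for each $\delta\in(0,\delta_1)$, a homogeneous function $h$, continuous for $s>0$, such that:

- (i) $\mathcal Ph\ge h$;
- (ii) $h(1,s)>s^\nu$ for $\delta\le s\le\delta_1$, and $h(1,s)<0$ for all small $s$;
- (iii) $h(u,s)\ge\log(|u|+s)-c$ for $s\ge\delta_1|u|$, with $c$ independent of $\delta$.

If $\mathbf E\log\|\zeta\|\ge0$, take $\delta_1=1$ and $h=2+\log(s/\delta)$.

Otherwise $\mathbf E\|\zeta\|^\alpha=1$ for some $\alpha\in(0,\nu)$. We use the Kesten–Goldie theorem (Goldie, 1991, Theorem 4.1). Let $A>0$, let $\log A$ be non-arithmetic, and suppose that $\mathbf EA^\alpha=1$, $\mathbf EA^\alpha\log^+A<\infty$, $\mathbf E|Q|^\alpha<\infty$ and $\mathbf P(Q=(1-A)r)<1$ for every real $r$. Then the equation $S\overset d=Q+AS$, with $S$ independent of $(A,Q)$ on the right, has a solution that is unique in law. Moreover, $y^\alpha\mathbf P(|S|>y)$ has a positive finite limit as $y\to\infty$.

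Take $(A,Q)=(\|\zeta\|,\zeta^{(1)})$. By uniqueness, $S$ is symmetric. Put

$$h_0(u,s)=\mathbf E\log|u-sS|.$$

The equation for $S$ gives $\mathcal Ph_0=h_0$. We next show that $h_0$ is finite and continuous, and find its behaviour for small $s$.

Write $\zeta=J\Theta$, where $J$ has the $\chi_n$ distribution and $\Theta$ is independent of $J$ and lies on an ellipsoid. Then $S\overset d=JW$, where $W=\Theta^{(1)}+\|\Theta\|S$ and $J$, $\Theta$, $S$ are independent. The variable $W$ is symmetric, and $y^\alpha\mathbf P(|W|>y)\to c_2>0$. Thus

$$h_0(u,s)=\mathbf E\psi(u,s|W|),\qquad\psi(u,w)=\tfrac12\mathbf E\log|u^2-w^2J^2|.$$

Since $J$ has a bounded density with Gaussian decay, $\psi$ is continuous and homogeneous on $\mathbb H$, and $|\psi(1,w)|\le c\log(1+w^2)$. In particular, $h_0(u,s)\ge\log|u|-c$. Consequently

$$\mathbf E\log|W|=\mathbf Eh_0(\Theta^{(1)},\|\Theta\|)>-\infty.$$

By dominated convergence, $h_0$ is continuous on $\mathbb H$.

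The measures $s^{-\alpha}\mathbf P(s|W|\in dw)$ converge vaguely to $c_2\alpha w^{-1-\alpha}dw$ as $s\to0$, and their tails are bounded by $cw^{-\alpha}$. Hence

$$\lim_{s\to0}\frac{h_0(1,s)}{s^\alpha}=\frac{c_2\alpha\,\mathbf EJ^\alpha}{2}\int_0^\infty\frac{\log|1-y^2|}{y^{1+\alpha}}\,dy=\frac{\pi c_2\,\mathbf EJ^\alpha}{2}\cot\frac{\pi\alpha}2.$$

The limit is positive because $\alpha<1$. Since $\alpha<\nu$, we can choose $\delta_1$ with $h_0(1,s)\ge3s^\nu$ for $s\le\delta_1$. Then $h=h_0-\delta^\nu$ satisfies (i)–(iii).

*Step 2.* Put $h_1(u,s)=\log|u|+(s/|u|)^\nu$. Define $V_0=\max(h,h_1)$ for $s\le\delta_1|u|$, and $V_0=h$ elsewhere. By (ii), $V_0$ is continuous on $\mathbb H$, and the set

$$\mathcal D=\{(u,s):|u|+s=1,\ V_0=h\}$$

is compact and bounded away from $s=0$.

On $\mathcal D$ we have $\mathcal PV_0-V_0\ge\mathcal P(V_0-h)\ge0$. The last term is positive if $u\ne0$, because a small $\zeta$ leads into the region where $V_0>h$.

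To handle $u=0$, let $\phi=(1-|u|/s)^+$. Then $\mathcal P\phi<\phi$ at $(0,1)$, and hence near that point. By continuity and compactness, for small $\theta\in(0,1]$ the function $V=V_0-\theta\phi$ satisfies

$$\min_{\mathcal D}(\mathcal PV-V)>0.\tag{12A}$$

Note that $V\ge h_1$ for $s\le\delta_1|u|$. Also $V\ge\log(|u|+s)-c$ everywhere, with $c$ independent of $\delta$ and $\theta$.

*Step 3.* We prove (11A) at states where $V_0>h$. By homogeneity, take $u=1$. Then $s<\delta$, $V(1,s)=s^\nu$ and $\|b\|\le2\eta$. The constants in this step do not depend on $\delta$ or $\theta$, nor on $\eta$ once it is small.

For some $c_3$ and every vector $\Delta$,

$$V(1-\Delta^{(1)},\|\Delta\|)\ge\max\big(\|\Delta\|^\nu-c_3\|\Delta\|,\,-c_3\big).$$

For $\|\Delta\|\le\delta_1/(2\kappa)$ this follows from $V\ge h_1$. For larger $\Delta$ it follows from the global lower bound on $V$, since $|1-\Delta^{(1)}|+\|\Delta\|\ge1/\kappa$.

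Let $Y$ be the right side minus $s^\nu$, and put $r=\|b\|+s$. Then $Y\ge-c_3-1$ and $|Y|\le c(\|\Delta\|^\nu+s^\nu)$, so $\mathbf EY^2\le cr^{2\nu}$. Anderson's inequality, (9A) and the subadditivity of $\|\cdot\|^\nu$ give

$$\mathbf E\|\Delta\|^\nu\ge s^\nu(\mathbf E\|\zeta\|^\nu-\eta^\nu),\qquad\mathbf E\|\Delta\|^\nu\ge\|b\|^\nu-cs^\nu.$$

For small $\eta$, a convex combination of these bounds gives $\mathbf E\|\Delta\|^\nu-s^\nu\ge c_4r^\nu$ with $c_4>0$. Hence $\mathbf EY\ge c_4r^\nu-cr$. For every $\beta\in(0,1]$,

$$\mathbf Ee^{-\beta Y}\le1-\beta\,(c_4r^\nu-cr-cr^{2\nu}).$$

Since $\nu<1$ and $r\le\delta+2\eta$, the right side is at most 1 when $\delta$ and $\eta$ are small. We now fix such a $\delta$, and with it $\theta$ and $V$.

*Step 4.* It remains to treat $(u,s)\in\mathcal D$. Let $X=V(u-s\zeta^{(1)},s\|\zeta\|)-V(u,s)$. Uniformly on $\mathcal D$,

$$e^{|X|}\le c(1+\|\zeta\|+\|\zeta\|^{-1}).$$

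Since $\mathbf E\|\zeta\|^{-1/2}<\infty$, (12A) and Taylor's formula give a $\beta\in(0,1/4]$ with $\sup_{\mathcal D}\mathbf Ee^{-\beta X}<1$.

Suppose that (11A) fails on $\mathcal D$ along a sequence $\eta_j\to0$. We may assume that $(u_j,s_j)\to(u,s)\in\mathcal D$, so that $\Delta_j\to s\zeta$ in law. The integrands in (11A) are at most $c\|\Delta_j\|^{-\beta}\mathbf 1_{B_j}$. By the hypothesis on $B_j$, they are bounded in $L^2$ and hence uniformly integrable. The upper limit of the left side of (11A) is therefore at most $e^{-\beta V(u,s)}\mathbf Ee^{-\beta X}$, which is less than $e^{-\beta V(u,s)}$. This is a contradiction. ∎

We finish the proof of Theorem 2. Take $x^+=0$. Apply Lemma 5 to each coordinate $i$, obtaining functions $V_i$. We may use common $\beta$ and $\eta$, since by Jensen's inequality (11A) survives a decrease of $\beta$. Choose $\varepsilon$ so that (9A) and (10A) hold at regular times. Put

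$$s_t=\rho\|g_{t-1}\|,\qquad b_t=\rho\nabla F(x_t),\qquad\Delta_t=b_t+s_t\xi_t=\rho g_t.$$

Then $x_{t+1}=x_t-\Delta_t$ and $s_{t+1}=\|\Delta_t\|$. Define

$$\Phi_t=\min_ie^{-\beta V_i(x_t^{(i)},s_t)},\qquad B_t=\{\|g_t\|>\|g_{t-1}\|^2\}.$$

Each $V_i$ differs from $\log(|u|+s)$ by a bounded amount. So the minimizing index $i$ satisfies $|x_t|\le c(|x_t^{(i)}|+s_t)$. If $\rho L$ is small enough, it follows that

$$\|b_t\|\le\kappa\rho L|x_t|\le\eta(|x_t^{(i)}|+s_t).$$

At regular times, (10A) shows that $B_t$ satisfies the hypothesis of Lemma 5. Indeed, the intersection in that hypothesis is empty for $w\le\|g_{t-1}\|$, and has conditional probability at most $2c_1w$ otherwise. Thus $\mathbf E(\Phi_{t+1}\mathbf 1_{B_t}|\mathcal F_t)\le\Phi_t$ at regular times. For each $k\ge1$, conditionally on $\mathcal F_k$, the sequence

$$\Phi_t\prod_{k\le j<t}\mathbf 1\{j\text{ is regular and }B_j\text{ occurs}\},\qquad t\ge k,\tag{13A}$$

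is a nonnegative supermartingale. It is therefore almost surely bounded.

By (10A), $\mathbf P(B_t^c|\mathcal F_t)\le2c_1\|g_{t-1}\|$ at regular times. These bounds are almost surely summable on $\Omega_0$, by Lemma 4 with $p=1$. Hence, almost surely on $\Omega_0$, all large times $t$ are regular and $B_t$ occurs. For some $k$ the sequence (13A) then equals $\Phi_t$, and

$$\Phi_t\ge c(|x_t|+s_t)^{-\beta}\to\infty.$$

This contradicts the boundedness of (13A) unless $\mathbf P(\Omega_0)=0$. ∎
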